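# The price of universality in lossless streaming coding with side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential random binning compresses a stream for a decoder with side information without knowing the source statistics or the decoding delay. This paper asks how far its error exponent with delay can be raised by codes that keep both kinds of universality. Sources are iid and strictly positive on finite alphabets, and common randomness is allowed.

If the error bound must hold at all times, no universal code exceeds the block sphere-packing exponent, so random binning is optimal up to the critical rate. In steady state, its exponent can be improved near the Slepian-Wolf boundary. Let $\sigma_1^2,\sigma_2^2>0$ be the parts of the conditional varentropy that the encoder can and cannot observe. A sequence of source-independent codes lowers the variance in the leading term of the exponent from $\sigma_1^2+\sigma_2^2$ to arbitrarily near
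$$U=\frac{\sigma_2^2}{(1-1/z)^2},\qquad\text{where } z>1 \text{ solves } z-1-\log z=\frac{2\sigma_2^2}{\sigma_1^2}.$$
When the encoded source is binary, no universal code does better throughout a neighborhood of sources. For all alphabets such a gain is less than a factor of four, and four is the best constant.

## I. Introduction

A stream can be compressed for a fixed-rate link in two ways. The encoder can give every symbol the same number of bits. Or it can give atypical stretches more bits and hold the excess in a buffer. Without side information, buffering is much better. At a rate $\epsilon$ above the entropy, its error exponent with delay is of order $\epsilon$, while the block exponent is of order $\epsilon^2$ [3], [4].

For the Slepian-Wolf problem [2], Chang, Draper and Sahai [1] took the first approach. Their sequential random binning code attains, with decoder side information, the block random-coding exponent. It is universal in two senses: one code serves every source and every delay.

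There is reason to expect more. Variable-rate block codes beat fixed-rate ones by adapting to the type of the encoder's observation [5], [6]. However, the right adaptation depends on the side-information channel, which a universal encoder does not know and cannot learn. The upper bound of Chang and Sahai [4] matches [1] at low rates for symmetric sources. It leaves a gap in general, and it makes no use of universality. Zhou, Tan and Motani [7] studied streaming near the boundary of the rate region. They obtained achievability results governed by the full varentropy, with no matching converse.

We show that the room for improvement depends on when the guarantee must hold. The theorems of [1] bound the error probability at all times. In that form their side-information exponent cannot be improved by a universal code, up to the critical rate. But [1] defines the exponent by first letting time tend to infinity. Under that definition it can be improved, and we find the best leading constant near the boundary for binary sources.

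The constant arises as follows. An encoder that spends extra bits on old symbols leaves a deficit on recent ones. Receivers with good side information can absorb a larger deficit, but they expect errors to decay faster with delay. To satisfy all receivers, the deficit on symbols of age $v$ can grow only like $v^{-1/2}$ as $v\to0$. Since $\int_0^1v^{-1/2}dv=2$, this profile stores twice as much as a flat one. Exponents near the boundary are quadratic, so the gain is at most four. Fluctuations of the side information reduce it further.

Our converse builds on the feedforward argument of Pinsker [8], as developed in [9], [4]. The new step is to let the test channel vary with age and to compare each age with a different source. The proof for bounds at all times is related to the fact that good channel codes fail abruptly beyond their threshold [10]. Our code combines the binning of [1] with queues as in [3], [4]. Its new ingredient is a way of diverting bits whose value to a receiver scales with that receiver's $\sigma_1$, although the encoder does not know $\sigma_1$.

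### A. Potential applications and practical motivation

Consider one compressed stream broadcast to receivers with different side information and different deadlines. Both kinds of universality are then needed, even if each receiver knows its own statistics. Our upper bounds allow the receivers this knowledge.

### B. Outline

Section II fixes notation and Section III states the results. Section IV evaluates them on examples. Section V proves the upper bounds, and Section VI constructs the code. Section VII lists open problems. Three technical lemmas are proved in the appendix.

## II. Notation

Logarithms are natural, and $|t|^+=\max\{t,0\}$. The alphabets $\mathcal X,\mathcal Y$ are finite, with at least two letters each. The rate $R\in(0,\log|\mathcal X|)$ is fixed. We use standard facts about types [11].

Let $\mathcal P$ be the set of strictly positive distributions on $\mathcal X\times\mathcal Y$. We write $p=\mu\times W$, where $\mu$ is the marginal of $X$ and $W$ is the channel from $X$ to $Y$. Throughout, $H(p)$ is the *conditional* entropy $H(X|Y)$, and $\epsilon(p)=R-H(p)$ is the *gap*. Put
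$$\imath(x,y)=-\log p(x|y),\qquad f(x)=\mathbb E[\imath(X,Y)\mid X=x],$$
$$\sigma_1^2=\operatorname{Var}f(X),\qquad \sigma_2^2=\mathbb E\operatorname{Var}(\imath(X,Y)\mid X).$$
A *regular boundary source* is a $p_0\in\mathcal P$ with $\epsilon(p_0)=0$ and $\sigma_1,\sigma_2>0$. A channel $V'$ is *degraded from* $V$ if it is obtained by passing the output of $V$ through another channel.

## III. Main Results

### A. Streaming codes and random binning

**Definition 1.** A *code* consists of a causal encoder and a decoder that share randomness independent of the source. By time $n$, the encoder has seen $x^n$ and emitted $\lfloor nR/\log2\rfloor$ bits. From these bits and $y^n$, the decoder estimates $x^n$. Let $P_e(p;n,\Delta)$ be the probability, under the iid source $p$, that this estimate is wrong in one of its first $n-\Delta$ symbols. The *steady-state* and *all-time* exponents are
$$E(p)=\liminf_{\Delta\to\infty}-\frac1\Delta\log\limsup_{n\to\infty}P_e(p;n,\Delta),\qquad
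E^{\rm all}(p)=\liminf_{\Delta\to\infty}-\frac1\Delta\log\sup_{n}P_e(p;n,\Delta).$$

We allow an exponent to be approached by a sequence of codes.

**Definition 2.** A *universal scheme* is a sequence of codes, none of which depends on $p$ or $\Delta$. Its exponents at $p$ are the limits inferior of the exponents of its codes. A single code is a constant sequence.

**Theorem 1** ([1, Theorem 5]). *Sequential random binning with universal decoding satisfies, whenever $\epsilon(p)>0$,*
$$E(p)\ge E^{\rm all}(p)\ge E_r(p):=\inf_{p'}\big\{D(p'\|p)+|R-H(p')|^+\big\}.$$

The block sphere-packing exponent is $E_{sp}(p)=\inf\{D(p'\|p):H(p')>R\}$. It equals $E_r(p)$ for rates from $H(p)$ up to a critical rate [11], [4]. As $p$ approaches a regular boundary source with $\epsilon(p)>0$, both are asymptotic to $\epsilon(p)^2/(2(\sigma_1^2+\sigma_2^2))$.

### B. Guarantees at all times

**Theorem 2.** *Suppose a universal scheme has $E^{\rm all}(p)>0$ for every $p\in\mathcal P$ with $\epsilon(p)>0$. Then $E^{\rm all}(p)\le E_{sp}(p)$ for every such $p$.*

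*Remark:* No symmetry is assumed. The theorem covers independent $X$ and $Y$, where an encoder that had no other receivers to serve would gain greatly from buffering.

### C. Guarantees in steady state

We measure a scheme near a regular boundary source $p_0$ by
$$\kappa(p_0)=\liminf_{p\to p_0,\ \epsilon(p)>0}\frac{2E(p)}{\epsilon(p)^2}.$$
This is the leading coefficient guaranteed to all sources near $p_0$. Theorem 1 gives $\kappa(p_0)\ge1/(\sigma_1^2+\sigma_2^2)$. Define $U=U(\sigma_1,\sigma_2)$ by
$$\frac1{2U}=\min_{\alpha\ge0}\left\{\frac{2\alpha^2}{\sigma_1^2}+\frac1{2\sigma_2^2}\int_0^1\Big(\big|1-\alpha/\sqrt v\big|^+\Big)^2dv\right\}.\tag{1}$$

**Lemma 1.** *Let $z>1$ solve $z-1-\log z=2\sigma_2^2/\sigma_1^2$. The minimum in (1) is at $\alpha=1/z$, and*
$$U=\frac{\sigma_2^2}{(1-1/z)^2},\qquad \sigma_2^2+\frac{\sigma_1^2}4\le U<\sigma_1^2+\sigma_2^2 .$$

**Theorem 3.** *For each $\beta\in(0,1)$ there is a universal scheme, depending only on $\mathcal X,\mathcal Y,R,\beta$, such that $E(p)>0$ for all $p\in\mathcal P$ with $\epsilon(p)>0$, and*
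$$\kappa(p_0)\ge\frac1{U(\sigma_1+\beta,\sigma_2)}$$
*at every regular boundary source $p_0$.*

**Theorem 4.** *Every universal scheme satisfies the following at every regular boundary source $p_0$.*

*(i) $\kappa(p_0)\le1/(\sigma_2^2+\sigma_1^2/4)$.*

*(ii) If $|\mathcal X|=2$, then $\kappa(p_0)\le1/U(\sigma_1,\sigma_2)$.*

*Remark:* Theorems 2 and 4 remain true if the decoder knows $p$ and $\Delta$. The proof of Theorem 4 uses only sources with the same $X$-marginal as $p_0$, so the encoder may also know that marginal.

**Corollary 1.** *For $|\mathcal X|=2$, any finite $\mathcal Y$, and any regular boundary source $p_0$, the supremum of $\kappa(p_0)$ over universal schemes is $1/U(\sigma_1,\sigma_2)$.*

*Remark:* By Theorem 4(i), the gain over Theorem 1 is less than four for all alphabets. As $\sigma_2/\sigma_1\to0$, we have $z-1\sim2\sigma_2/\sigma_1$ and $U\sim\sigma_1^2/4$. So the gain approaches four for weak side information.

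### D. Streaming Slepian-Wolf coding

Now let a second encoder compress $Y$ at rate $R_y$, and define $\kappa$ from the errors in $X$.

**Corollary 2.** *Theorem 4 holds for two encoders. Theorem 3's bound on $\kappa(p_0)$, multiplied by $1-\beta$, is achieved by one two-encoder scheme at all regular boundary sources under which $Y$ has entropy less than $R_y$.*

## IV. Numerical Results

The gain $(\sigma_1^2+\sigma_2^2)/U$ depends only on $\sigma_1^2/\sigma_2^2$. It is about $1.21$, $2.09$ and $3.13$ when this ratio is $1$, $10$ and $100$.

*Example 1* is the non-symmetric source of [1], with $p(0,0)=0.1$, $p(0,1)=p(1,0)=0.05$ and $p(1,1)=0.8$. *Example 2* has the same $X$-marginal, observed through a binary symmetric channel with crossover probability $0.4$.

| | $R=H(p_0)$ | $\sigma_2^2$ | $U$ | $\sigma_1^2+\sigma_2^2$ | Gain |
|---|---|---|---|---|---|
| Example 1 | 0.286 | 0.247 | 0.355 | 0.399 | 1.13 |
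| Example 2 | 0.412 | 0.020 | 0.159 | 0.379 | 2.38 |

Both gains are optimal by Corollary 1. For comparison, variable-rate block codes designed for a known source are governed by $\sigma_2^2$ [5].

## V. Upper bounds via age-dependent side information

### A. A general inequality

Fix positive distributions $\mu,q$ on $\mathcal X$. Let $V_v$, $0\le v\le1$, be a piecewise continuous family of channels from $\mathcal X$ to a finite alphabet. The parameter $v$ represents the age of a symbol.

Call an age $u\in(0,1)$ *covered* if one of the following holds.

- $H(q\times V_u)=0$.
- There are a source $p=\mu\times W\in\mathcal P$ and a piecewise continuous family of channels $V'_v$ from $\mathcal X$ to $\mathcal Y$, each degraded from $V_v$, such that
$$D(q\|\mu)+\int_0^uD(V'_v\|W\,|\,q)\,dv<uE(p).\tag{2}$$

Here $W$ and the family $V'_v$ may depend on $u$.

**Lemma 2.** *If every age is covered, then $\int_0^1H(q\times V_v)\,dv\le R$. The same holds with $E^{\rm all}$ in place of $E$, and then $\mu$ may also depend on $u$.*

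*Proof:* Fix a code of the scheme and integers $n\ge T$. Draw independent source symbols, the first $n-T$ from $\mu$ and the last $T$ from $q$. For $0\le i<T$, pass $X_{n-i}$ through $V_{i/T}$, and call the vector of outputs $Z$. Let $M$ consist of the common randomness and all bits sent by time $n$. Put
$$e_i=H(X_{n-i}\mid X^{n-i-1},Z,M).$$
Only the last $TR+\log2$ nats sent can depend on the last $T$ symbols. The chain rule therefore gives
$$\sum_{i<T}H(q\times V_{i/T})\le TR+\log2+\sum_{i<T}e_i.\tag{3}$$

Fix $u$ and let $i=\lfloor uT\rfloor$. We show that $\limsup_ne_i\to0$ as $T\to\infty$, for all codes far enough along the sequence. We may ignore the finitely many discontinuities of $V_v$. If $H(q\times V_u)=0$, the claim follows from $e_i\le H(q\times V_{i/T})$.

Otherwise, let $K$ be the left side of (2) and choose $K<K'<uE(p)$. From $(X^{n-i-1},Z)$ we simulate side information $Y^n$. For times before $n-i$, pass the known source symbol through $W$. For times $n-j$ with $j\le i$, degrade the output of $V_{j/T}$ to one of $V'_{j/T}$. Then run the decoder for $p$.

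The log-likelihood ratio of the simulated law against $p^n$ is a sum of $T$ independent terms of bounded variance, with total mean $T(K+o(1))$. By Chebyshev's inequality and a change of measure, $X_{n-i}$ is decoded wrongly with probability at most
$$o(1)+e^{TK'}P_e(p;n,i),$$
where the $o(1)$ does not depend on $n$. For every code whose exponent at $p$ exceeds $K'/u$, this vanishes when $n\to\infty$ and then $T\to\infty$. Fano's inequality gives the claim.

Now divide (3) by $T$ and write the last sum as $\int_0^1e_{\lfloor uT\rfloor}du$. Take limits superior in $n$, then in $T$, then along the sequence of codes. Since $e_i\le\log|\mathcal X|$, the reverse Fatou lemma proves the first assertion. For the second, take $n=T$, so that the test law does not involve $\mu$. ∎

### B. Proof of Theorem 2

Suppose $E_{sp}(p)<K<E^{\rm all}(p)$. The set $\mathcal O=\{p'\in\mathcal P:D(p'\|p)<K\}$ is open and convex. It contains points with $H<R$ and points with $H>R$.

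We first find one point of each kind with a common $X$-marginal. For fixed $q$, the map $V\mapsto H(q\times V)$ is analytic and nonconstant on positive channels, so it is not constant on any open set. Hence every $X$-marginal occurring in $\mathcal O$ belongs to a point of $\mathcal O$ with $H\ne R$. The marginals of the two kinds of points thus form two nonempty open sets covering a convex set, so they intersect. This gives $q\times V^-,q\times V^+\in\mathcal O$ with
$$H(q\times V^-)<R,\qquad H(q\times V^+)=R+\delta,\quad\delta>0.$$

Choose $\eta>0$ with $K<(1-\eta)E^{\rm all}(p)$. On the segment from $V^-$ to $V^+$, choose $V$ with $R-\eta\delta<H(q\times V)<R$. Set $V_v=V$ for $v<1-\eta$ and $V_v=V^+$ otherwise, and take $V'_v=V_v$.

Ages $u<1-\eta$ are covered by the source $q\times V$, since the left side of (2) is zero and its exponent is positive. The remaining ages are covered by $p$, since the left side is less than $K$. But
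$$\int_0^1H(q\times V_v)\,dv>(1-\eta)(R-\eta\delta)+\eta(R+\delta)>R,$$
which contradicts Lemma 2. ∎

### C. Proof of Theorem 4

Write $p_0=\mu\times W_0$. Suppose that $E(p)\ge c\,\epsilon(p)^2$ for all $p=\mu\times W$ near $p_0$ with positive gap. We bound $c$.

For a positive channel $W$, define the tilted channel $W^\theta(y|x)\propto W(y|x)\,p_0(x|y)^\theta$. The gradient of $H$ at $p_0$ is $\imath$. Hence, as $W\to W_0$, $q\to\mu$ and $\theta,\theta'\to0$,
$$\frac{\partial}{\partial\theta}H(\mu\times W^\theta)=-\sigma_2^2+o(1),\qquad
D(W^\theta\|W^{\theta'}|q)=\Big(\frac{\sigma_2^2}2+o(1)\Big)(\theta-\theta')^2.\tag{4}$$

Both parts use a smooth family of channels $B_r$, for small $r\ge0$, with three properties: $B_0=W_0$; $B_r$ is degraded from $B_{r'}$ when $r<r'$; and $H(\mu\times B_r)=R-r+O(r^2)$.

Given such a family, fix $\eta>0$ and let $a\downarrow0$. Put
$$q(x)=\mu(x)\Big[1+\frac{2(1+\eta)a}{\sigma_1^2}\big(f(x)-R\big)\Big].$$
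Then
$$D(q\|\mu)=\big((1+\eta)^2+o(1)\big)\frac{2a^2}{\sigma_1^2},\qquad
H(q\times B_r)=R+2(1+\eta)a-r+O(a^2+r^2).$$
Let $V_v=B_{a/\sqrt v}$ for $v\ge a^{3/2}$, and let $V_v$ reveal $X$ for smaller $v$. For small $a$,
$$\int_0^1H(q\times V_v)\,dv\ge R+2\eta a-O(a^{3/2})>R.$$
By Lemma 2, some age $u$ is not covered, and necessarily $u\ge a^{3/2}$. Put $r=a/\sqrt u$. Since $r\le a^{1/4}$, the expansions below are uniform in $u$.

*(i)* Let $\nu$ be the $Y$-marginal of $p_0$, and put $\Lambda=D(p_0\|\mu\times\nu)+D(\mu\times\nu\|p_0)$. This is positive, since $\sigma_2>0$ rules out independence. Take
$$B_r(y|x)=W_0(y|x)+\frac r\Lambda\big(W_0(y|x)-\nu(y)\big).$$
The derivative of $H(\mu\times B_r)$ at zero is $-1$. For $r<r'$, we obtain $B_r$ from $B_{r'}$ by replacing the output, with a suitable probability, by an independent draw from $\nu$.

In (2), use $V'_v=B_r$ and $W=(B_r)^{4r/\sigma_1^2}$. By (4), the gap of $\mu\times W$ is $\epsilon=(1+o(1))(1+4\sigma_2^2/\sigma_1^2)r$. The left side of (2) is at most
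$$\big((1+\eta)^2+o(1)\big)\Big(\frac{2a^2}{\sigma_1^2}+\frac{8a^2\sigma_2^2}{\sigma_1^4}\Big)
=\big((1+\eta)^2+o(1)\big)\frac{u\epsilon^2}{2(\sigma_2^2+\sigma_1^2/4)}.$$
Since $u$ is not covered, this is at least $cu\epsilon^2$. Letting $a\to0$ and then $\eta\to0$ proves (i).

*(ii)* We use the following fact, proved in the appendix.

**Lemma 3.** *If $|\mathcal X|=2$ and $0\le\theta<\theta'$, then $W_0^\theta$ is degraded from $W_0^{\theta'}$.*

We may therefore take $B_r=W_0^{r/\sigma_2^2}$. With $z$ from Lemma 1, use $W=B_{zr}$ and $V'_v=B_{\min\{a/\sqrt v,\,zr\}}$ in (2). The gap satisfies $u\epsilon^2=(1+o(1))z^2a^2$. By (4) and a rescaling of $v$, the left side of (2) is at most
$$\big((1+\eta)^2+o(1)\big)\,z^2a^2\left[\frac{2}{z^2\sigma_1^2}+\frac1{2\sigma_2^2}\int_0^1\Big(\Big|1-\frac1{z\sqrt v}\Big|^+\Big)^2dv\right].$$
The bracket equals $1/(2U)$ by Lemma 1. As before, $c\le1/(2U)$. ∎

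## VI. A universal code with layered queues

An excursion of the source type with divergence $D$ raises the required rate by up to about $\sigma_1\sqrt{2D}$. The encoder can estimate $D$ but does not know $\sigma_1$. We first build a device that supplies the missing factor.

### A. Bits whose value scales with the source

Consider a *word* $X^m$. For a set $S$ of types, let $g_S(X^m)$ equal $X^m$ if its type is in $S$, and a blank otherwise. Let $\rho$ be $mR+\frac\beta2\sqrt{m/(2\pi)}$, rounded up to a multiple of $\log2$. Define
$$\omega_S=\rho\,\mathbf 1\{\text{type of }X^m\in S\}+\log p\big(g_S(X^m)\mid Y^m\big),\qquad
s(p)=\sqrt{2\pi/m}\,\max_S\mathbb E\,\omega_S.$$
If each word is given $\rho$ nats, then $\omega_S$ is what a receiver has left after paying to decode the words with types in $S$. Each receiver will choose its own $S$. The function $s$ is continuous on $\mathcal P$.

**Lemma 4.** *For all large $m$, every regular boundary source satisfies $\sigma_1<s(p_0)<\sigma_1+\beta$.*

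The proof is in the appendix. Fix such an $m$, with $\rho\le\frac32mR$.

### B. Encoding

The scheme is indexed by an integer $J\to\infty$. Put
$$h=\frac1{4J\sqrt{2\pi m}},\qquad b=4Jkm.$$
Below, $K\ge1$ denotes finitely many constants depending only on the alphabets, $m$ and $J$. We choose the integer $k=k(J)$ so large that $K\log b\le bh^2/8$ for each of them.

Split the source into blocks $\mathbf x_1,\mathbf x_2,\dots$ of length $b$. The first half of each block is divided into $2J$ *carriers* of $k$ words each. On a carrier, $g_S$ acts word by word and $\omega_S$ is summed over the words. Thus a carrier has $\max_S\mathbb E\,\omega_S=bh\,s(p)$.

Let $P_t$ be the type of $\mathbf x_t$, and let $\bar P_t$ be the average of $P_1,\dots,P_t$. Starting from $Q_0=\ell_j(0)=0$, define for $1\le j\le J$
$$d_t=\min\{1,D(P_t\|\bar P_t)\},\qquad Q_t=|Q_{t-1}+d_t-h^2|^+,$$
$$\ell_j(t)=\min\Big\{\ell_j(t-1)+1,\ \frac{Q_t}{2j^2h^2}\Big\},\qquad \psi_j(t)=t-\lfloor\ell_j(t)\rfloor .$$
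Here $\ell_j$ is the lag of *layer* $j$. Since $\ell_j(t-1)\le Q_{t-1}/(2j^2h^2)$,
$$1\ge\ell_j(t)-\ell_j(t-1)\ge\min\Big\{1,\frac{d_t}{2j^2h^2}\Big\}-\frac1{2j^2}.\tag{5}$$
So $\psi_j$ advances by $0$, $1$ or $2$ at each step.

Block $i$ creates one *job* in each layer. Its job in layer $j$ is *served* in the block $t\ge i$ for which $\psi_j(t-1)<i\le\psi_j(t)$. At most $2J$ jobs are served in a block. A fixed rule assigns them to distinct carriers of that block.

Message $t$ has $\lfloor bR/\log2\rfloor$ bits and is sent during block $t+1$. It has three parts.

1. A header gives $P_t$ and the number of words of each type in each carrier. It takes at most $K\log b$ nats.
2. For each job served in block $t$, created by block $i$, and for each word type $\xi$, there is a hash of $(\mathbf x_1,\dots,\mathbf x_i,g_{\{\xi\}})$. Here $g_{\{\xi\}}$ is evaluated on the job's carrier. The hash has $\rho$ nats for each word of type $\xi$ in that carrier.
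3. The rest of the message is a hash of $(\mathbf x_1,\dots,\mathbf x_t)$.

Part 2 takes at most $\frac34bR$ nats, so the message fits for large $k$. Hash values are prefixes of random bit strings, independent across hashes and across arguments.

### C. Decoding

At time $n$, messages $1,\dots,N$ have arrived, where $N=\lfloor n/b\rfloor-1$. Their headers determine the schedule of jobs. The decoder estimates the blocks in order, treating earlier estimates as correct.

Consider block $l$, and put $L=N-l+1$. Relative to a *cut* $\tau\in[l,N]$, a job is

- a *credit* if it was created in $[l,\tau]$ and served in $(\tau,N]$;
- a *debit* if it was created before $l$ and served in $[l,\tau]$.

A *hypothesis* specifies a cut $\tau$, blocks $\mathbf x'_l,\dots,\mathbf x'_\tau$, a set $S$, the value of $g_S$ on each credit's carrier, and a law $p'\in\mathcal P$ whose entries are multiples of $1/b$. It is *consistent* if it agrees with the headers, with all hashes in messages $l,\dots,\tau$, and with the credits' hashes for types in $S$. Its *score*, computed under $p'$, is
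$$\sum_{t=l}^\tau\big[bR+\log p'(\mathbf x'_t|\mathbf y_t)\big]+\sum_{\rm credits}\omega_S-\sum_{\rm debits}\max_{S'}\omega_{S'}.\tag{6}$$
The decoder takes block $l$ from a consistent hypothesis of highest score. Any estimate left undefined is arbitrary.

**Lemma 5.** *Suppose the true blocks before $l$ are used. The probability that a consistent hypothesis with $\mathbf x'_l\ne\mathbf x_l$ has score at least $\Theta$ is at most $b^{KL}e^{-\Theta}$.*

*Proof:* Condition on the source sequences, and fix a hypothesis with $\mathbf x_l'\ne\mathbf x_l$ that agrees with the headers. For each debit, let $S'$ be the set of types $\xi$ for which the hypothesized and true values of $g_{\{\xi\}}$ coincide. Apart from these debit hashes, every checked hash has an argument different from the true one. So the probability of consistency is at most
$$b^{KL}\exp\Big\{-(\tau-l+1)bR-\sum_{\rm credits}\rho\,n_S+\sum_{\rm debits}\rho\,n_{S'}\Big\},$$
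where $n_S$ counts the carrier's words with types in $S$. Multiplying by the exponential of (6) gives at most
$$b^{KL}\ \frac{\prod_{t=l}^{\tau}p'(\mathbf x'_t|\mathbf y_t)}{\prod_{\rm debits}p'(g_{S'}|\mathbf y)}\ \prod_{\rm credits}p'(g_S|\mathbf y).$$

Fix $p'$, $\tau$, $S$ and the sets $S'$, for which there are at most $b^{KL}$ choices. The carriers are disjoint, so the fraction is the conditional probability of the hypothesized blocks given $\mathbf y$ and the true values of the $g_{S'}$. It sums to at most one over those blocks. The last product sums to at most one over the credit values. A union bound over the hypotheses with score at least $\Theta$ finishes the proof. ∎

### D. Counting credits and debits

Let $n_+$ and $n_-$ be the numbers of credits and debits, and let $v_t=N-t+1$.

**Lemma 6.** *For every cut, $hn_+\le\sqrt{2L(Q_N+Lh^2)}$ and*
$$h(n_+-n_-)\ge\sum_{t=l}^\tau\Big[\sqrt{2d_t}-\sqrt{\frac{Q_N}{2v_t}}-2h-\frac{d_t}{2Jh}\Big]-1.$$

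*Proof:* We use the identity $\int_0^\infty\min\{A,B/(2r^2)\}\,dr=\sqrt{2AB}$. Layer $j$ has at most $\min\{L,Q_\tau/(2j^2h^2)\}$ credits, and $Q_\tau\le Q_N+Lh^2$. Comparing the sum over $j$ with the integral gives the first bound.

In layer $j$, credits minus debits equals the number of jobs created in $[l,\tau]$ and served by block $N$, minus the number of jobs served in $[l,\tau]$. This is
$$\lfloor\ell_j(\tau)\rfloor-\lfloor\ell_j(l-1)\rfloor-\#\{t\in[l,\tau]:t>\psi_j(N)\}.$$
Multiply by $h$ and sum over $j$. Removing the floors costs at most $Jh<1$. For the increments of $\ell_j$, use (5), the bound $\sum_j1/(2j^2)<1$, and
$$h\sum_{j=1}^J\min\Big\{1,\frac{d}{2j^2h^2}\Big\}\ge\int_h^{Jh}\min\Big\{1,\frac d{2r^2}\Big\}dr\ge\sqrt{2d}-h-\frac d{2Jh}.$$
Finally, $t>\psi_j(N)$ implies $\ell_j(N)\ge v_t$, and hence $jh\le\sqrt{Q_N/(2v_t)}$. ∎

### E. Proof of Theorem 3

Fix a regular boundary source $p_0$. Put $\bar s=\sigma_1(p_0)+\beta$, and choose
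$$0<c<c'<\frac1{2U(\bar s,\sigma_2(p_0))}.$$
Let $p=\mu\times W$ be near $p_0$, with gap $\epsilon>0$. From now on, $s,\sigma_1,\sigma_2$ refer to $p$. By Lemma 4 and continuity, we may assume
$$\sigma_1\le s':=(1+\sqrt\epsilon)s\le\bar s,\qquad c'\le\frac1{2U(\bar s,\sigma_2)}.$$
Take $J$ large enough that $h\le\epsilon^2$. The letter $C$ denotes constants depending only on $p_0,\beta,m,c$. Note that $1/(2Jh)$ is such a constant.

*Step 1: the typical event.* Let $D_t=D(P_t\|\mu)$, and let $D_t+G_t$ be the divergence of the joint type of block $t$ from $p$. For each carrier of block $t$, take the divergence from $p^m$ of the empirical law of its $k$ word pairs. Let $F_t$ be $k/b$ times the sum of these divergences. The method of types gives
$$\mathbb E\,e^{b(D_t+G_t)}\le b^K,\qquad \mathbb E\,e^{bF_t}\le b^K.$$

Put $Q^*=\max_{0\le i\le N}\sum_{t=i+1}^N(D_t-h^2/4)$. Bounding the maximum by a sum and using the independence of the blocks,
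$$\mathbb E\exp\Big\{b\Big(Q^*+\sum_{t=l}^NG_t\Big)\Big\}\le b^{KL}\sum_{r\ge0}\big(b^Ke^{-bh^2/4}\big)^r\le2b^{KL}.$$
Hence, except with probability $b^{KL}e^{-bc\epsilon^2L}$,
$$Q^*+\sum_{t=l}^NG_t\le c\epsilon^2L,\qquad \sum_{t=l}^NF_t\le c\epsilon^2L.\tag{7}$$

Let $\mathcal A_N$ be the event that $|\log(\bar P_t(x)/\mu(x))|\le h^2/2$ for all $x$ and all $t>\sqrt N$. By the strong law, $\Pr[\mathcal A_N]\to1$. On $\mathcal A_N$, for $t>\sqrt N$, we have $|D(P_t\|\bar P_t)-D_t|\le h^2/2$. Treating $d_t<1$ and $d_t=1$ separately gives
$$d_t\le D_t+h^2/2,\qquad \sqrt{2D_t}\le\sqrt{2d_t}+h+2D_t.\tag{8}$$

Now $Q_N=\max_i\sum_{t=i+1}^N(d_t-h^2)$. The blocks $t\le\sqrt N$ contribute at most $\sqrt N$ to any of these sums, and they occur only in sums with at least $N-\sqrt N$ terms. So (8) gives $Q_N\le Q^*$ on $\mathcal A_N$, once $(N-\sqrt N)h^2/4\ge\sqrt N$.

Assume from now on that $N$ is this large, and that $\mathcal A_N$ and (7) hold. Since $\sum_{t\ge l}D_t\le Q^*+Lh^2/4$ and $\sum_{t\ge l}d_t\le Q_N+Lh^2$,
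$$\sum_{t=l}^N(D_t+d_t+G_t+F_t)\le C\epsilon^2L.\tag{9}$$

*Step 2: the score of the truth.* Use the true data, a set $S$ maximizing $\mathbb E\,\omega_S$, and a law $p'$ within $1/b$ of $p$ in each entry. This hypothesis is consistent for every cut. Computing (6) under $p$ instead of $p'$ changes it by at most $CL$.

By Pinsker's inequality, on a carrier with empirical divergence $F$, every $\omega_{S'}$ differs from its mean by at most
$$Ck\sqrt F\le\sqrt\epsilon\,bhs+CkF/\sqrt\epsilon.$$
So the last two sums in (6), divided by $b$, together contribute at least
$$s'h(n_+-n_-)-2\sqrt\epsilon\,shn_+-\frac C{\sqrt\epsilon}\sum_{t=l}^NF_t\ \ge\ s'h(n_+-n_-)-C\epsilon^{3/2}L.\tag{10}$$
In (10) we used (7) and the first bound of Lemma 6.

For the first sum in (6), we use the transportation form of Bernstein's inequality [14]: if $\phi-\mathbb E_P\phi\le B$, then
$$\mathbb E_{P'}\phi-\mathbb E_P\phi\le\sqrt{2\operatorname{Var}_P(\phi)D(P'\|P)}+B\,D(P'\|P).$$
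Apply it to $f$, and to $\imath(x,\cdot)$ for each $x$. Combine the latter bounds by Cauchy-Schwarz. The variance that appears is $\sum_xP_t(x)\operatorname{Var}(\imath\mid X=x)\le\sigma_2^2+C\sqrt{D_t}$. Since $\sigma_2$ is bounded away from zero,
$$-\frac1b\log p(\mathbf x_t|\mathbf y_t)\le H(p)+\sigma_1\sqrt{2D_t}+\sigma_2\sqrt{2G_t}+C(D_t+G_t).\tag{11}$$

Since $s'\ge\sigma_1$, the term $\sqrt{2d_t}$ in Lemma 6 pays for the term $\sigma_1\sqrt{2D_t}$ in (11), up to the errors in (8). The interval $[l,N]$ contains at most $\sqrt{2L}$ blocks with $t\le\sqrt N$, and each costs at most $C$. Combining (8)-(11) with Lemma 6 gives, for every cut,
$$\frac{\rm score}{b}\ge\sum_{t=l}^\tau\big(a_t-\sigma_2\sqrt{2G_t}\big)-C\epsilon^{3/2}L-C\sqrt L,\qquad
a_t:=\epsilon-\bar s\sqrt{\frac{Q_N}{2v_t}}.\tag{12}$$

*Step 3: a good cut exists.* Put $w_t=|a_t|^+$ and $\alpha=\bar s\sqrt{Q_N/(2L)}/\epsilon$. Then
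$$Q_N=\frac{2\alpha^2}{\bar s^2}\epsilon^2L,\qquad
\sum_{t=l}^Nw_t^2\ge\epsilon^2L\int_0^1\Big(\big|1-\alpha/\sqrt v\big|^+\Big)^2dv,$$
where the inequality holds because the integrand is nondecreasing. By (1), $Q_N+\sum_tw_t^2/(2\sigma_2^2)\ge c'\epsilon^2L$. Together with (7), this gives
$$\sum_{t=l}^Nw_t\big(a_t-\sigma_2\sqrt{2G_t}\big)\ge\sum_{t=l}^N\Big(\frac{w_t^2}2-\sigma_2^2G_t\Big)\ge\sigma_2^2(c'-c)\epsilon^2L.$$

The weights $w_t$ are nonincreasing and lie in $[0,\epsilon]$. By summation by parts, some cut $\tau$ therefore makes the sum in (12) at least $\sigma_2^2(c'-c)\epsilon L$. For $p$ in a small enough neighborhood of $p_0$, not depending on $J$, and for large $L$, the score at this cut is at least $bc\epsilon^2L$.

*Step 4: the exponent.* Lemma 5 and Step 1 now give, for large $L$ and $N$,
$$\Pr[\mathcal A_N\text{ holds and the first wrong block is }l]\le b^{KL}e^{-bc\epsilon^2L}\le e^{-b(c\epsilon^2-h^2/8)L}.\tag{13}$$
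An error in the first $n-\Delta$ symbols requires $L\ge\Delta/b-2$. Summing (13) and letting $n\to\infty$, the code has exponent at least $c\epsilon^2-h^2/8$. As $J\to\infty$, the scheme has $E(p)\ge c\epsilon^2$. This proves the bound on $\kappa(p_0)$.

Finally, fix any $p\in\mathcal P$ with $\epsilon>0$, and let $C$ depend on $p$. Repeat Step 1 with a small constant $\delta$ in place of $c\epsilon^2$, with $h\le\delta$. Take the cut $\tau=N$, which has no credits. Each debit costs at most $k\rho\le Cbh$, and Lemma 6 gives $hn_-\le C\sqrt\delta L+1$. By Pinsker's inequality, the first sum in (6) is at least $b(\epsilon-C\sqrt\delta)L$. For small $\delta$ and large $L$, the score thus exceeds $b\delta L$. Hence $E(p)\ge\delta>0$. ∎

### F. Proof of Corollary 2

A decoder that observes $Y$ can simulate the second encoder, so Theorem 4 applies.

For achievability, compress $Y$ with the universal point-to-point code of [1, Theorem 3]. Its all-time exponent is at least
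$$E_y=\inf_{\nu'}\big\{D(\nu'\|p_Y)+|R_y-H_{\nu'}(Y)|^+\big\},$$
which is bounded away from zero near $p_0$. At time $n$, estimate $x_{n-i}$ by running our decoder as of time $n-\lfloor\beta i\rfloor$, using the current estimate of $y^n$.

If that estimate is correct through time $n-\lfloor\beta\Delta\rfloor$, all runs with $i\ge\Delta$ use correct side information. The events $\mathcal A_N$ increase with $N$, so (13) can be summed over these runs on a single event whose probability tends to one. The resulting exponent is at least $\min\{\beta E_y,(1-\beta)c\epsilon^2\}$. The second term is the smaller near $p_0$. ∎

## VII. Future Directions

### A. Larger alphabets

The proof of Theorem 4(ii) uses $|\mathcal X|=2$ only through Lemma 3, so it applies whenever the tilted channels are ordered by degradation. For other sources, we have shown only that the optimal variance lies between $\sigma_2^2+\sigma_1^2/4$ and $U$. We conjecture that it is $U$.

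### B. A single code and larger gaps

Each code in Section VI is analyzed only for gaps $\epsilon\ge\sqrt h$, which is why Theorem 3 uses a sequence. We do not know whether one code attains the same constant. Nor have we compared the new scheme with $E_r$ far from the boundary.

### C. The sum-rate face

Corollary 2 treats the face of the Slepian-Wolf region on which a conditional entropy is the binding constraint. On the sum-rate face, changing the test channel also changes the second encoder's input. The simulation in Lemma 2 then gives no control over that encoder's bits, so a different argument is needed.

## Appendix: Technical lemmas

*Proof of Lemma 1:* The objective in (1) increases for $\alpha\ge1$. For $0<\alpha\le1$, the integral equals $1-4\alpha+3\alpha^2-2\alpha^2\log\alpha$. With $\zeta=1/\alpha$, the derivative of the objective is
$$\frac{2\alpha}{\sigma_2^2}\Big[\frac{2\sigma_2^2}{\sigma_1^2}-(\zeta-1-\log\zeta)\Big].$$
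It changes sign once, from negative to positive, at $\alpha=1/z$. Substitution gives the value $(1-1/z)^2/(2\sigma_2^2)$.

For $0<\alpha<1$, the integral is at most $(1-\alpha)^2$. By Jensen's inequality, it is strictly greater than $(|1-2\alpha|^+)^2$. Minimizing with these two expressions in its place gives $1/(2(\sigma_2^2+\sigma_1^2/4))$ and $1/(2(\sigma_1^2+\sigma_2^2))$, respectively. ∎

*Proof of Lemma 3:* Let $\mathcal X=\{0,1\}$ and $\lambda(y)=p_0(1|y)$. The likelihood ratio of $W_0^\theta$ is proportional to $(\lambda/(1-\lambda))^{1+\theta}$. So its Neyman-Pearson tests can be taken to be nondecreasing functions $\phi$ of $\lambda$.

For such a test, the derivative of $\mathbb E[\phi\mid X=1]$ in $\theta$ is the conditional covariance of $\phi$ and $\log\lambda$, which is nonnegative. The derivative of $\mathbb E[\phi\mid X=0]$ is the conditional covariance of $\phi$ and $\log(1-\lambda)$, which is nonpositive. Thus every test based on $W_0^\theta$ is matched or improved, in both error probabilities, by a test based on $W_0^{\theta'}$. By Blackwell's theorem for two hypotheses [12], this is equivalent to degradation. ∎

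*Proof of Lemma 4:* Let $\lambda=\Pr[\text{type of }X^m\notin S\mid Y^m]$. Then
$$\mathbb E\,\omega_S=\mathbb E\Big[\Big(\rho-\sum_{i=1}^mf(X_i)\Big)\mathbf 1\{\text{type of }X^m\in S\}\Big]+\mathbb E[\lambda\log\lambda].$$
The last term lies in $[-1,0]$, and $\sum_if(X_i)$ is a function of the type. Hence
$$s(p_0)=\mathbb E\Big|\frac\beta2+\sqrt{2\pi}\,\Sigma\Big|^++O(m^{-1/2}),\qquad \Sigma=\frac1{\sqrt m}\sum_{i=1}^m\big(R-f(X_i)\big).$$

Let $\Xi$ be standard normal. By the mean central limit theorem [13], the expectations of a 1-Lipschitz function at $\Sigma$ and at $\sigma_1\Xi$ differ by at most $\mathbb E|f-R|^3/(\sigma_1^2\sqrt m)$. They also differ by at most $2\sigma_1$. Since $0\le f(x)\le-\log\mu(x)$, the third moment is bounded in terms of $|\mathcal X|$ alone. So the difference is $O(m^{-1/6})$, uniformly in $p_0$. The lemma follows from
$$\sigma_1+\frac\beta4\le\mathbb E\Big|\frac\beta2+\sqrt{2\pi}\,\sigma_1\Xi\Big|^+\le\sigma_1+\frac\beta2 .\qquad∎$$
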